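# A Noise Dichotomy for Learning to Probe in Online Model-Based Meta RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that personalizes to a stream of users must decide how to probe each user within a limited number of episodes. We ask when probing can be learned with a per-user budget that does not depend on coverage. The learner competes with the best of $N$ procedures that adapt in $K$ episodes. Users have horizon $H$ and coverability $C$. In the realizable case, they arrive in arbitrary order from one of finitely many candidate families of at most $e^D$ MDPs.

For Gaussian noise with known covariance, $O(H^3(K+1)D/\epsilon^2)$ episodes per user give average regret $\epsilon$ in the realizable case. The required number of users is polynomial in $C$ and $\log N$, and exponential in the state dimension. For a compact semialgebraic class of next-state laws on a finite set, we prove a dichotomy. A polynomial budget independent of $C$ and $N$ suffices with polynomially many users, over all realizable problems, if and only if no law in the class is a mixture of others. If one is, some problems require either $\Omega(CD)$ episodes per user or $2^{\Omega(D)}$ users. For unrestricted noise, this obstruction persists in tabular MDPs of polynomial size, with $D$ reduced by a logarithmic factor. The guarantees are statistical, as the algorithm enumerates both finite classes.

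**Keywords:** Model-based RL, Meta RL, Online Learning, Exploration, Personalization

## 1. Introduction

Personalized navigation is a natural instance of meta reinforcement learning (RL). Each driver defines a Markov decision process (MDP), and the system must find good instructions after a few rides. Song et al. (2022) study an arbitrary stream of such drivers. Their algorithm probes each driver with a given exploration policy, adapts a dynamics model, plans in it, and collects further rides for meta training. Its guarantee scales with the coefficient by which the exploration policy covers the comparator.

This leaves the design of the probe outside the learning problem. A good probe need not cover much, since a few well-chosen turns may reveal everything that matters about a driver. However, the system has to discover those turns from interactions that are themselves short. Treating $N$ candidate probing procedures as bandit arms takes a number of users proportional to $N$. Exploring each user generically takes a number of episodes that grows with coverage. Can both costs be avoided?

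We show that the answer depends on the transition noise. Our algorithm simulates every candidate procedure in its current model, and learns across users where that model tends to be wrong. This works when model error can be distinguished from noise. When one admissible next-state law is a mixture of others, an informative probe can look like noise, and no algorithm avoids both costs. For a maneuver with two outcomes, two possible success rates lie on the easy side of this boundary, and three lie on the hard side.

We make three contributions, all for finite classes of procedures and models.

1. We bound the regret against the best $K$-episode procedure on an arbitrary stream, allowing model misspecification. We assume coverability and a detector of model error, which exists for Gaussian noise with known covariance. No exploration policy is supplied, and coverability enters only a term that vanishes with the number of users (Theorem 1).
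2. Among compact semialgebraic classes of laws on a finite outcome set, we characterize those that permit a polynomial, coverage-free budget in realizable problems (Theorems 4 and 6).
3. For unrestricted noise, we prove that a budget linear in coverability can be necessary even in tabular MDPs of polynomial size, unless there are superpolynomially many users (Theorem 5).

## 2. Related Works

### 2.1 Model-based RL and Meta RL

Song et al. (2022) extend the agnostic system identification of Ross and Bagnell (2012) to changing dynamics. Their guarantee applies to any comparator covered by the given exploration distribution. Ours applies to a finite class of adaptive procedures and uses coverability (Xie et al., 2023), for which no covering distribution has to be known.

Several analyses of meta RL reduce test-time exploration by making the training tasks long. Brunskill and Li (2013) begin by exploring tasks thoroughly, Ye et al. (2023) solve each training MDP, and Mutti and Tamar (2024) assume that the tasks have been recovered exactly. At the other extreme, latent MDPs offer one episode per task and can require exponentially many episodes in the number of task types (Kwon et al., 2021). We cap the interaction with every user and ask how large the cap must be. To our knowledge, its dependence on the noise has not been characterized before.

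### 2.2 Curiosity and Model Error

Rewarding prediction error goes back to Schmidhuber (1991), and its attraction to noise is known as the noisy-TV problem (Burda et al., 2019). Liu et al. (2021) and Zintgraf et al. (2021) use intrinsic rewards to learn exploration in meta RL. Dann et al. (2026) use one-step model error as a reward when learning a simulator of a single environment. In our setting the environment changes before it can be explored, and our lower bounds apply to all algorithms.

Simulating a good query algorithm on an aggregated hypothesis is an idea from exact learning (Hegedűs, 1995). We also use exponential weights over experts (Auer et al., 2002), implicit exploration (Kocák et al., 2014), and compensating bonuses (Luo et al., 2021). Lemma 7 is a form of Hellinger subadditivity (Jayram, 2009). The lower bounds use soft covering (Han and Verdú, 1993) and moment matching (Wu and Yang, 2016).

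## 3. Preliminaries

**Users.** All users share a state space $\mathcal S$, a finite action set, a known initial law and a horizon $H$. Laws on $\mathcal S$ have densities with respect to a fixed $\sigma$-finite measure, and all maps are measurable. We write $x=(s,a)$. An episode $(x_0,\dots,x_{H-1},s_H)$ has a known cost in $[0,1]$. Policies may be randomized and history-dependent. The density of $x_h$ under kernel $P$ and policy $\pi$ is $d_h^{P,\pi}$. The users' kernels $P^{(1)},\dots,P^{(T)}$ are unknown and fixed in advance.

**Regret.** A *$K$-shot procedure* $\theta$ runs $K$ episodes with adaptively chosen policies, then deploys a policy for one more episode. The expected cost of that last episode is $J(\theta;P)$. The comparators of Song et al. are one-shot procedures. We are given a class $\Theta$ of $N\ge2$ procedures.

A learner's *budget* is the maximum number of episodes it runs with any user. It designates one episode per user as deployed, before that episode starts. If $\widehat J_t$ is the expected cost of this episode, the regret is
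$$R(T)=\frac1T\sum_{t=1}^T\widehat J_t-\min_{\theta\in\Theta}\frac1T\sum_{t=1}^TJ(\theta;P^{(t)}).$$

**Models.** We are given a finite collection $\mathcal F$ of families, each containing at most $e^D$ kernels, where $D\ge1$. Thus $\ln|\mathcal F|$ measures shared information and $D$ measures personal information. Writing $P^\pi$ for the law of an episode, let
$$\epsilon_{\rm model}=\min_{F\in\mathcal F}\frac1T\sum_{t=1}^T\min_{M\in F}\sup_\pi \mathrm{KL}\big((P^{(t)})^\pi\,\|\,M^\pi\big).$$
A stream is *realizable* if all its users belong to one family. A *problem* consists of everything except the stream.

**Noise.** For each $x$, the learner knows a set $\mathcal N_x$ containing every user's law $P^{(t)}(\cdot|x)$. Let $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2\in[0,2]$.

A *$(\kappa,\alpha,B)$-detector*, with $\kappa,B\ge1$ and $\alpha\ge0$, takes a pair $x$, a predicted law $q$ and an observed next state $y$. It returns a signed measure $\Psi(x,q,y)$ on $\mathcal S$ of total variation norm at most $B$. For all $p\in\mathcal N_x$, it must satisfy
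$$\mathbb E_{y\sim p}\Psi(x,q,y)\ge(\sqrt p-\sqrt q)^2,\qquad \mathbb E_{y\sim p}\Psi(x,q,y)(\mathcal S)\le\kappa\,\mathrm{Hel}^2(p,q)+\alpha. \tag{1}$$
The first inequality is between measures. We require (1) only when $q$ is a mixture of laws that the model class assigns to $x$.

Finally, let $\mathcal N$ be a nonempty set of laws on a finite set $Y$. A problem *has noise class $\mathcal N$* if each $x$ has a known list of distinct successors indexed by $Y$, and all users and models draw from this list with laws in $\mathcal N$. We call $\mathcal N$ *ambiguous* if one of its laws is a convex combination of its other laws.

## 4. Online Meta Model-based RL with Learned Exploration

For each user, the algorithm runs a procedure drawn from weights $u_t$ on $\Theta$. The user is therefore served after exactly $K$ probes. It then collects $m$ training episodes, for a budget of $K+1+m$. We number the training episodes $n=1,\dots,Tm$. Pseudocode is in Appendix B.

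**Learning the model.** Put a prior on tuples $(F,M_1,\dots,M_T)$ by drawing $F$ uniformly, then each $M_t$ independently and uniformly from $F$. In training episode $n$ of user $t$, the model $Q_n(\cdot|x)$ is the weighted mean of $M_t(\cdot|x)$. Afterwards, multiply each weight by
$$\prod_{h<H}M_t(s_{h+1}|x_h)^{1/H} \tag{2}$$
and normalize.

**Proposing policies.** For each $\theta$, simulate $\theta$ in $Q_n$, and let $\pi^\theta$ be a uniformly chosen one of its $K+1$ policies. Obtain one more proposal $\pi^0$ by drawing $\theta\sim u_t$ and doing the same. The algorithm keeps weights $\lambda$ on these $N+1$ indices, draws $I\sim\lambda$, and runs $\pi^I$ with the user.

**Crediting model error.** Each proposal should be rewarded for the model error along its simulated path. Importance weights computed in the model are unreliable for this purpose, because the real episode may leave that path. We therefore pass each detected error forward to the states that the model would have reached afterwards.

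For $l<h$, let $\mathrm{Roll}_h(x_{0:l},\psi)$ be the measure of $x_h$ obtained by starting from the prefix $x_{0:l}$, drawing $s_{l+1}$ from $\psi$, and continuing the played policy in $Q_n$. Extend this linearly to signed $\psi$. The map preserves positivity and total mass, and does not increase the norm. With $\psi_l=\Psi(x_l,Q_n(\cdot|x_l),s_{l+1})$, set
$$W_h=2\psi_h(\mathcal S)\,\delta_{x_h}+4H\sum_{l<h}\mathrm{Roll}_h(x_{0:l},\psi_l).$$
Write $q_h^i=d_h^{Q_n,\pi^i}$ and $\bar q_h=\sum_i\lambda_iq_h^i$. For $\gamma\in(0,1]$, and with $0/0=0$, define
$$w_h^i=\frac{q_h^i}{\bar q_h+\gamma q_h^i},\qquad b_i=\gamma\sum_{h<H}\int w_h^iq_h^i,\qquad \widehat g_i=\sum_{h<H}\int w_h^i\,dW_h+2b_i. \tag{3}$$
The exploration weights are updated by $\lambda_i\propto\lambda_ie^{\eta\widehat g_i}$.

**Choosing a procedure.** After user $t$, update $u_t$ by exponential weights with losses
$$\widetilde J_t(\theta)=\frac1m\sum_{n\text{ of user }t}J(\theta;Q_n). \tag{4}$$

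## 5. Analysis

### 5.1 Regret Bound

**Assumption 1 (Coverability).** For all $t,h$, there is a probability density $\nu_{t,h}$ such that $d_h^{P^{(t)},\pi}\le C\nu_{t,h}$ for every $\pi$. Only $C$ is known.

**Assumption 2 (Detectable Error).** A $(\kappa,\alpha,B)$-detector is available.

The proof has three steps. The model learner can make only a limited total error on each user. The exploration weights find, up to a factor $O(\kappa H^2)$, as much error as the proposals of any fixed procedure. Hence every procedure meets little error in simulation, and the losses (4) are accurate. All proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\Gamma=4H^3B,\qquad\delta=\Big(\frac{\Gamma^2CH\ln(N+1)}{Tm}\Big)^{1/3},$$
*and suppose $\delta\le1$. With $\gamma=\delta/(CH)$ and $\eta=\gamma\delta/(4\Gamma^2)$, Algorithm 1 satisfies*
$$R(T)\le6\sqrt{(K+1)G}+\sqrt{\frac{\ln N}{2T}},$$
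*where*
$$G=12\kappa H^2\Big(\epsilon_{\rm model}+\frac{HD}{m}+\frac{H\ln|\mathcal F|}{Tm}\Big)+4H^3\alpha+133\delta.$$

**Corollary 2.** *Let $\epsilon\in(0,1)$. Suppose Assumptions 1 and 2 hold with $\alpha\le\epsilon^2/(800(K+1)H^3)$, and the stream is realizable. Then a budget of*
$$O\big(\kappa H^3(K+1)D/\epsilon^2\big)$$
*gives $R(T)\le\epsilon$ for all $T\ge T_0$, where*
$$T_0=O\big(\ln|\mathcal F|+B^2CH^7(K+1)^3\epsilon^{-6}\ln N\big).$$

The next result supplies detectors. Its first case is the noise model that corresponds to training dynamics with squared loss. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities.

**Proposition 3.**

(a) *Gaussian transitions on $\mathbb R^r$ with arbitrary means and known positive definite covariance have a $(1,0,2+2^{1+r/4})$-detector. Deterministic transitions on a countable space have a $(1,0,4)$-detector.*

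(b) *If the noise class $\mathcal N$ is compact, semialgebraic and not ambiguous, then for every $\alpha\in(0,1]$ there is a detector with $\kappa,B\le\mathrm{poly}(1/\alpha)$. The polynomial depends only on $\mathcal N$.*

### 5.2 Lower Bounds and the Dichotomy

The lower bounds hold for all learners, including those that spend their whole budget before deploying.

**Theorem 4.** *Let $\mathcal N$ be ambiguous. There are $c_0,j_0>0$ with the following property. For every power of two $A\ge4$ and integer $j\ge\max(j_0,\ln A)$, there is a problem with noise class $\mathcal N$, with $2^{O(j)}$ states, and with*
$$H=1,\qquad C=2A,\qquad K,D=O(j),\qquad\ln N,\ln|\mathcal F|=O(j^2),$$
*in which, for each $T\le c_02^j$, every learner with budget at most $Aj/6$ has $R(T)\ge c_0$ on some realizable stream. All constants depend only on $\mathcal N$.*

In this construction a user almost never starts from the same state twice. In a small MDP, one might hope that repeated visits would separate noise from model error. The next theorem shows that they need not.

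**Theorem 5.** *For every power of two $A\ge4$ and integer $j$ above an absolute constant, there is a tabular problem with unrestricted noise, $\mathrm{poly}(A,j)$ states, $2A$ actions, and*
$$H=1,\qquad C=2A,\qquad K,D,\ln N,\ln|\mathcal F|=O(j\ln(Aj)),$$
*in which, for each $T\le2^j/72$, every learner with budget at most $Aj/6$ has $R(T)\ge1/8$ on some realizable stream.*

For example, take $j=(\log_2A)^2$. The best procedure uses $O(\log^3A)$ probes. Matching it from $\mathrm{poly}(A)$ users requires more than $A$ episodes per user when $A$ is large.

Combining the upper bound with Theorem 4 gives our main result.

**Theorem 6 (Noise Dichotomy).** *Let $\mathcal N$ be a compact semialgebraic set of laws on a finite set, for example a finite set of laws. The following are equivalent.*

(i) *$\mathcal N$ is not ambiguous.*

(ii) *There are polynomials $m_0(K,D,H,1/\epsilon)$ and $T_0(K,D,H,1/\epsilon,C,\ln N,\ln|\mathcal F|)$ with the following property. For every problem with noise class $\mathcal N$, every $\epsilon\in(0,1)$ and every $T\ge T_0$, some learner with budget at most $m_0$ has $R(T)\le\epsilon$ on all realizable streams satisfying Assumption 1.*

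## 6. Summary

For compact semialgebraic noise classes and realizable streams, probing can be learned from polynomially many users with a polynomial, coverage-free budget exactly when the class is not ambiguous. The upper bound also covers known Gaussian noise and misspecified models.

We have not optimized the powers of $H$, $K$ and $1/\epsilon$, and the algorithm enumerates $\Theta$ and the model class. Theorem 6 allows the number of users to depend on coverability, but not on the number of states. Theorem 5 shows that polynomial dependence on the number of states does not rescue unrestricted noise. Which fixed noise classes it does rescue remains open.

## Appendix A. Proofs

### A.1 The Regret Bound

For a true kernel $P$ and a model $Q$, write $e(x)=\mathrm{Hel}^2(P(\cdot|x),Q(\cdot|x))$. We begin with a simulation lemma for procedures.

**Lemma 7.** *We have $|J(\theta;P)-J(\theta;Q)|\le3\big(\mathbb E_Q\sum e(x)\big)^{1/2}$, where the sum is over the $(K+1)H$ steps of a run of $\theta$ in $Q$.*

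*Proof.* For the $k$th transition $(x,y)$ of the run, let $Z_k=\sqrt{P(y|x)/Q(y|x)}-1$. Given the past and $x$, its mean under $Q$ is $-e(x)/2$ and its second moment is at most $e(x)$. Put $L_k=\prod_{i\le k}(1+Z_i)$. The conditional expected increment of $(L_k-1)^2$ is at most
$$-(L_{k-1}-1)L_{k-1}e(x)+L_{k-1}^2e(x)=L_{k-1}e(x).$$
Let $L$ be the final value, and let $L'$ be the value stopped when the process first reaches $[2,\infty)$. Then $\mathbb E(L'-1)^2\le2\mathbb E_Q\sum e$, and $(1-L)_+\le|L'-1|$. The total variation distance between the two runs is therefore
$$\mathbb E_Q(1-L^2)_+\le2\mathbb E_Q(1-L)_+\le2\Big(2\mathbb E_Q\sum e\Big)^{1/2}.$$
Costs lie in $[0,1]$, so the claim follows. ∎

For training episode $n$, condition on the past and on the proposals. Let $P$ be the current user and $Q=Q_n$. Write $d_h^i=d_h^{P,\pi^i}$ and $\bar d_h=\sum_i\lambda_id_h^i$, and set
$$\ell_n=\sum_{h<H}\int e\,\bar d_h,\qquad g_{n,i}=\sum_{h<H}\int e\,q_h^i.$$
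These are the error that the learner meets in reality and the error that proposal $i$ meets in simulation.

**Lemma 8.** $\sum_n\mathbb E\ell_n\le H(\ln|\mathcal F|+TD)+Tm\,\epsilon_{\rm model}$.

*Proof.* We may assume $\epsilon_{\rm model}<\infty$. Let $(F^*,M_1^*,\dots,M_T^*)$ attain it. This tuple has prior weight at least $e^{-TD}/|\mathcal F|$, and its weight stays positive almost surely. By Hölder's inequality, the normalizer in (2) is at most $\prod_hQ_n(s_{h+1}|x_h)^{1/H}$. Since the final weight is at most one,
$$\sum_{n,h}\ln\frac{M_t^*(s_{h+1}|x_h)}{Q_n(s_{h+1}|x_h)}\le H(\ln|\mathcal F|+TD).$$
Add $\sum_{n,h}\ln(P^{(t)}/M_t^*)(s_{h+1}|x_h)$ to both sides and take expectations. The added term contributes at most $Tm\,\epsilon_{\rm model}$. The left side becomes a sum of expected KL divergences from $P^{(t)}$ to $Q_n$, and $\mathrm{Hel}^2\le\mathrm{KL}$. ∎

We use the following consequence of Cauchy–Schwarz, valid for $f,f'\ge0$:
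$$\Big(\sqrt{\textstyle\int f}-\sqrt{\textstyle\int f'}\Big)^2\le\int(\sqrt f-\sqrt{f'})^2. \tag{5}$$

**Lemma 9.** *For every policy $\pi$ and $h<H$, as measures,*
$$\Big(\sqrt{d_h^{P,\pi}}-\sqrt{d_h^{Q,\pi}}\Big)^2\le H\sum_{l<h}\mathbb E_{P,\pi}\,\mathrm{Roll}_h\Big(x_{0:l},\big(\sqrt{P(\cdot|x_l)}-\sqrt{Q(\cdot|x_l)}\big)^2\Big).$$

*Proof.* Fix $x_{0:h}$, and abbreviate $P_l=P(s_{l+1}|x_l)$ and $Q_l=Q(s_{l+1}|x_l)$. Telescoping and Cauchy–Schwarz give
$$\Big(\prod_{l<h}\sqrt{P_l}-\prod_{l<h}\sqrt{Q_l}\Big)^2\le H\sum_{l<h}\Big(\prod_{k<l}P_k\Big)(\sqrt{P_l}-\sqrt{Q_l})^2\prod_{l<k<h}Q_k.$$
Multiply by the initial density and the action probabilities, which are common to both laws. Integrate out $x_{0:h-1}$ and apply (5) on the left. ∎

The next lemma is the main step. The estimates are optimistic for every proposal, while their average is controlled by the learner's own error, with no factor $C$ on that error.

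**Lemma 10.** *Conditionally on the past and the proposals:*

(a) $\mathbb E\widehat g_i\ge g_{n,i}$ *for every* $i$;

(b) $\sum_i\lambda_i\mathbb E\widehat g_i\le12\kappa H^2\ell_n+4H^3\alpha+128\gamma CH$;

(c) $|\widehat g_i|\le2\Gamma/\gamma$ *and* $\sum_i\lambda_i\widehat g_i^2\le4\Gamma^2/\gamma$.

*Proof.* Let $z_h=\sum_i\lambda_i(\sqrt{d_h^i}-\sqrt{q_h^i})^2$. By (5) and Lemma 9,
$$(\sqrt{\bar d_h}-\sqrt{\bar q_h})^2\le z_h,\qquad\int z_h\le H\ell_n.$$

(a) The first inequality in (1) and Lemma 9 give $\mathbb EW_h\ge2e\bar d_h+4z_h$. Since $\bar q_h\le2\bar d_h+2z_h$ and $e\le2$, we get $\mathbb EW_h\ge e\bar q_h$. Also $q_h^i=w_h^i\bar q_h+\gamma w_h^iq_h^i$. Hence
$$g_{n,i}\le\sum_h\int w_h^i\,e\,\bar q_h+2b_i\le\mathbb E\widehat g_i.$$

(b) We have $\sum_i\lambda_iw_h^i\le1$ pointwise, and $\mathbb EW_h$ is a positive measure. By (1), its mass is at most $4H(\kappa\ell_n+H\alpha)$. The integrals against $W_h$ in (3) thus contribute at most $4\kappa H^2\ell_n+4H^3\alpha$.

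For the bonuses, drop the index $h$. We claim that pointwise
$$\sum_i\lambda_i\,\gamma w^iq^i\le4z+64\gamma\max_id^i. \tag{6}$$
Note that $\gamma w^i\le1$. If $\bar q\le\bar d/4$, the left side is at most $\bar q\le(\sqrt{\bar d}-\sqrt{\bar q})^2\le z$. Otherwise, split the indices into two groups.

- If $q^i>4d^i$, then $\gamma w^iq^i\le q^i\le4(\sqrt{q^i}-\sqrt{d^i})^2$.
- If $q^i\le4d^i$, then $\gamma w^iq^i\le\gamma(q^i)^2/\bar q\le64\gamma(d^i)^2/\bar d$.

Since $\sum_i\lambda_i(d^i)^2/\bar d\le\max_id^i$, this proves (6). Assumption 1 gives $\int\max_id^i\le C$. Therefore $2\sum_i\lambda_ib_i\le8H^2\ell_n+128\gamma CH$, and (b) follows from $\kappa\ge1$.

(c) We have $\sum_h\|W_h\|\le\Gamma$, $w_h^i\le1/\gamma$ and $2b_i\le2H\le\Gamma$. Thus $|\widehat g_i|\le2\Gamma/\gamma$. Using $\sum_i\lambda_iw_h^i\le1$ also gives $\sum_i\lambda_i|\widehat g_i|\le2\Gamma$. Multiply the two bounds. ∎

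**Proof of Theorem 1.** By Lemma 10(c), $\eta|\widehat g_i|\le1$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives the usual exponential weights bound: for every $i$,
$$\sum_n\widehat g_{n,i}\le\frac{\ln(N+1)}\eta+\sum_{n,i'}\lambda_{n,i'}\big(\widehat g_{n,i'}+\eta\widehat g_{n,i'}^2\big).$$
Our parameters satisfy $\ln(N+1)/(\eta Tm)=4\delta$, $4\eta\Gamma^2/\gamma=\delta$ and $\gamma CH=\delta$. Taking expectations and applying Lemmas 10 and 8 yields
$$\frac1{Tm}\sum_n\mathbb Eg_{n,i}\le G\qquad\text{for all }i\in\Theta\cup\{0\}. \tag{7}$$

Before the proposals are drawn, $K+1$ times the conditional mean of $g_{n,\theta}$ equals the expected sum in Lemma 7. The same holds for $g_{n,0}$, averaged over $\theta\sim u_t$. Lemma 7, Jensen's inequality and (7) show that both
$$\frac1T\sum_t\mathbb E\big|\widetilde J_t(\theta)-J(\theta;P^{(t)})\big|\quad\text{and}\quad\frac1T\sum_t\mathbb E\sum_{\theta'}u_t(\theta')\big|\widetilde J_t(\theta')-J(\theta';P^{(t)})\big|$$
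are at most $3\sqrt{(K+1)G}$, for every fixed $\theta$.

Exponential weights with rate $\sqrt{8\ln N/T}$ has average regret at most $\sqrt{\ln N/(2T)}$ on every sequence of losses in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this to $\widetilde J_t$ and add the two errors. ∎

**Proof of Corollary 2.** With sufficiently large constants in $m$ and $T_0$, each of the three summands of $G$ is at most $\epsilon^2/(200(K+1))$. Then $6\sqrt{(K+1)G}\le3\epsilon/4$, and $\sqrt{\ln N/(2T)}\le\epsilon/4$. ∎

### A.2 Detectors

**Proof of Proposition 3.** (a) Suppose there are functions $\phi_y$ with $\|\phi_y\|_2\le b$ and $\mathbb E_{y\sim p}\phi_y=\sqrt p$ for every admissible $p$. Then
$$\Psi(x,q,y)=\delta_y+q-2\sqrt q\,\phi_y$$
has mean $(\sqrt p-\sqrt q)^2$ and norm at most $2+2b$.

For deterministic transitions, take $\phi_y=\mathbf 1_{\{y\}}$ and $b=1$. In the Gaussian case, change coordinates so that the covariance is $I$. Write $\varphi_{f,\Sigma}$ for the Gaussian density, and take $\phi_y=(8\pi)^{r/4}\varphi_{y,I}$. For $p=\varphi_{f,I}$,
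$$\mathbb E_{y\sim p}\phi_y=(8\pi)^{r/4}\varphi_{f,2I}=\sqrt p,\qquad\|\phi_y\|_2=2^{r/4}.$$

(b) Fix $p_0\in\mathcal N$ and $\beta>0$. We first find $g:Y\to\mathbb R$ with
$$\mathbb E_pg\ge\mathrm{Hel}^2(p,p_0)\ \text{ for all }p\in\mathcal N,\qquad\mathbb E_{p_0}g\le\beta. \tag{8}$$
Let $V$ be the convex hull of $\{(p,\mathrm{Hel}^2(p,p_0)):p\in\mathcal N\}$, which is compact. Since $\mathcal N$ is not ambiguous, the only point of $V$ above $p_0$ is $(p_0,0)$. We can therefore strictly separate $(p_0,\beta)$ from $V$. The separating hyperplane is not vertical, because $(p_0,0)\in V$. It is the graph of an affine function of $p$, which we can write as $\mathbb E_pg$. This gives (8).

If $g$ satisfies (8) with $\beta/3$, then $g+\beta/3$ satisfies (8) with $\beta$ for all centers near $p_0$. By compactness,
$$b(\beta)=1+\sup_{p_0\in\mathcal N}\inf\{\|g\|_\infty:g\text{ satisfies (8)}\}$$
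is finite. It is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A real semialgebraic function on a half-line grows at most polynomially (Bochnak et al., 1998, Section 2.6). Hence $b=b(\beta)\le\mathrm{poly}(1/\beta)$.

Given $q$, choose a nearest $p_0\in\mathcal N$ in Hellinger distance, and $g$ satisfying (8) with $\|g\|_\infty\le b$. Both choices can be made semialgebraically. Let $\Psi(x,q,y)$ put mass $2g(y)+2\mathrm{Hel}^2(p_0,q)$ on every successor. By the triangle inequality, its mean at each successor is at least $\mathrm{Hel}^2(p,q)$. This gives the first part of (1).

For the second part, $\|p-p_0\|_1\le2\mathrm{Hel}(p,p_0)\le4\mathrm{Hel}(p,q)$, so
$$\mathbb E_pg\le\beta+4b\,\mathrm{Hel}(p,q)\le2\beta+\frac{4b^2}\beta\mathrm{Hel}^2(p,q).$$
Also $\mathrm{Hel}(p_0,q)\le\mathrm{Hel}(p,q)$. Taking $\beta=\alpha/(4|Y|)$ gives a detector with $\kappa=2|Y|(1+4b^2/\beta)$ and $B=2|Y|(b+2)$. ∎

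### A.3 Lower Bounds

Both lower bounds come from one construction. Fix a power of two $A\ge4$, integers $1\le k\le j$, and reals $\rho\ge3$ and $c>0$. A *mask* on a set $Y$ with $|Y|\le\rho^7$ consists of two distinct laws $p_0,p_1$ and two random laws $\mathbf p^{\rm off},\mathbf p^{\rm on}$ with the following properties.

- **(M1)** For all $l\le k$ and $y_1,\dots,y_l\in Y$,
$$\mathbb E\prod_i\mathbf p^{\rm on}(y_i)\ge\Big(1-\frac{2^{-j}}{Aj}\Big)\mathbb E\prod_i\mathbf p^{\rm off}(y_i).$$
- **(M2)** Always $\mathrm{TV}(\mathbf p^{\rm off},p_0)\le1/A$, and $\mathbf p^{\rm off},\mathbf p^{\rm on},p_1\le\rho\,p_0$.
- **(M3)** Two independent copies of $\mathbf p^{\rm on}$ have expected squared Hellinger distance at least $c$.

**Lemma 11.** *Given a mask with $j\ge j_0(c)$, let $\Delta=\mathrm{TV}(p_0,p_1)$. There is a problem using only the laws of the mask, with $2A$ actions, at most $2(Aj\rho)^22^{j/k}+|Y|$ states, $H=1$, $C=2A$, and*
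$$D=O(j\ln\rho+\ln A),\qquad K=O(D/c),\qquad\ln N,\ln|\mathcal F|=O\big(j\ln(Aj\rho)+j^2/k\big).$$
*For each $T\le\Delta2^j/36$, every learner with budget at most $Aj/6$ has $R(T)\ge\Delta/4$ on some realizable stream of this problem.*

*Proof.* Put $m=\lfloor Aj/6\rfloor$ and $\sigma=2^{-j}$. By padding, assume that the learner runs exactly $m$ episodes per user, including the deployed one.

**Step 1: the kernels.** The initial state is uniform on a finite field $X$, whose size is the least power of two that is at least $(Aj\rho)^22^{j/k}$. The next state lies in $Y$. There are $A$ *probe* actions and $A$ *answer* actions, so Assumption 1 holds with $C=2A$.

Choose $E\subset Y$ with $p_1(E)-p_0(E)=\Delta$. An episode costs $0$ if it takes an answer action and ends in $E$, and costs $1$ otherwise.

A *key* $\theta:X\to[A]$ is a polynomial of degree less than $j$, followed by a fixed map from $X$ to $[A]$ with equal fibers. There are $N=|X|^j$ keys, counted with multiplicity. The values of a uniform key are uniform and $j$-wise independent.

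A *profile* $\zeta$ consists of independent draws $\mathbf p_s^{\rm on}$ and $\mathbf p_{s,a}^{\rm off}$, and independent uniform answers $v_s\in[A]$, for $s\in X$ and $a\in[A]$. In the kernel $P_{\theta,\zeta}$:

- probe $a$ at $s$ has law $\mathbf p_s^{\rm on}$ if $a=\theta(s)$, and $\mathbf p_{s,a}^{\rm off}$ otherwise;
- answer $a$ at $s$ has law $p_1$ if $a=v_s$, and $p_0$ otherwise.

**Step 2: a small set of profiles.** For a transcript $\tau=(s_i,a_i,y_i)_{i\le m}$, let
$$L_{\theta,\zeta}(\tau)=\prod_iP_{\theta,\zeta}(y_i|s_i,a_i),\qquad L_0(\tau)=\prod_ip_0(y_i).$$
Set
$$\Lambda=\rho^{17j},\qquad Z=N(2A|X||Y|)^m,\qquad n=\lceil\Lambda^2\sigma^{-2}\ln(2Z)\rceil,\qquad D=\ln n.$$
Then $D=O(j\ln\rho+\ln A)$. Draw independent profiles $\zeta_1,\dots,\zeta_n$. Hoeffding's inequality and a union bound over the $Z$ pairs $(\theta,\tau)$ show that, with probability greater than $1/2$,
$$\frac1n\sum_{z=1}^nL_{\theta,\zeta_z}(\tau)\ge\mathbb E_\zeta\min\{L_{\theta,\zeta}(\tau),\Lambda L_0(\tau)\}-\sigma L_0(\tau)\quad\text{for all }\theta,\tau. \tag{9}$$

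Call two profiles *separated* if the squared Hellinger distance between their laws $\mathbf p_s^{\rm on}$, averaged over $s$, is at least $c/2$. By (M3) and Hoeffding's inequality, some pair fails to be separated with probability at most $n^2e^{-c^2|X|/8}$. This is less than $1/2$ for $j\ge j_0(c)$, because $|X|/D=\Omega(j)$.

Fix profiles with both properties. The model class consists of the families $F_\theta=\{P_{\theta,\zeta_z}:z\le n\}$.

**Step 3: the comparators.** The procedure for key $\theta$ plays probe $\theta(s)$ for $K=\lceil4(D+3)/c\rceil$ episodes. It selects a maximum likelihood profile and deploys that profile's answers.

For a user in $F_\theta$, Markov's inequality applied to the square root of the likelihood ratio bounds the chance of selecting any given wrong profile by $(1-c/4)^K$. The total error probability is at most $e^{-3}<1/8$. Hence this procedure costs at most
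$$1-p_0(E)-7\Delta/8. \tag{10}$$

**Step 4: one user.** Fix $\theta$ and any strategy for $m$ episodes. We compare three laws of the transcript.

- $\mathrm{Real}_\theta$ uses a uniformly chosen $\zeta_z$.
- $\mathrm{Ideal}_\theta$ uses a fresh random profile.
- $\mathrm{Null}$ uses a fresh random profile, with law $\mathbf p_{s,a}^{\rm off}$ for every probe. It does not depend on $\theta$.

Call an episode a *repeat* if its initial state occurred earlier for this user, and *fresh* otherwise. Under each law, there are $k$ or more repeats with probability at most $(m^2/|X|)^k\le\sigma$.

On all other transcripts, each state–action pair occurs at most $k$ times. The answers contribute the same likelihood under $\mathrm{Ideal}_\theta$ and $\mathrm{Null}$, and the probe likelihood factors over at most $m$ pairs. By (M1), $\mathrm{Ideal}_\theta(\tau)\ge(1-\sigma)\mathrm{Null}(\tau)$ on these transcripts. Thus
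$$\mathrm{TV}(\mathrm{Ideal}_\theta,\mathrm{Null})\le2\sigma. \tag{11}$$

Multiply (9) by the probabilities of the initial states and of the strategy's actions. With these factors, $L_0$ sums to one over transcripts. We obtain
$$\mathrm{TV}(\mathrm{Real}_\theta,\mathrm{Ideal}_\theta)\le\sigma+\Pr\big(L_{\theta,\zeta}(\tau)>\Lambda L_0(\tau)\big), \tag{12}$$
where the probability is over the ideal profile and its transcript.

Let $\beta=1/\ln\rho\le1$. For $1\le u\le\rho$ we have $u(u^\beta-1)\le4(u-1)$: use $u^\beta\le u$ when $u\le2$, and $u^\beta\le e$ otherwise. So every law $p\le\rho p_0$ satisfies
$$\mathbb E_p(p/p_0)^\beta\le1+4\mathrm{TV}(p,p_0).$$
Put $V=\sum_i\mathrm{TV}(P_{\theta,\zeta}(\cdot|s_i,a_i),p_0)$. Conditioning on $\zeta$ and iterating over episodes gives $\mathbb E[(L_{\theta,\zeta}/L_0)^\beta e^{-4V}]\le1$. Since $\Lambda^\beta=e^{17j}$, the probability in (12) is at most $e^{-j}+\Pr(V>4j)$.

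By (M2), $V$ is at most $m/A\le j$ plus three counts:

- The number of repeats. It reaches $j$ with probability at most $\sigma$.
- The number of fresh episodes with a correct answer. Each has conditional probability at most $1/A$, so this count reaches $j$ with probability at most $\binom mjA^{-j}\le(e/6)^j\le\sigma$.
- The number of fresh episodes with probe $\theta(s)$. Let $\mathcal E_\theta$ be the event that it reaches $j$. By (11), this event has probability at most $\mathrm{Null}(\mathcal E_\theta)+2\sigma$.

Combining these bounds with (11) and (12),
$$\mathrm{TV}(\mathrm{Real}_\theta,\mathrm{Null})\le8\sigma+\mathrm{Null}(\mathcal E_\theta).$$
For any fixed transcript, $j$-wise independence shows that $\mathcal E_\theta$ holds for at most a fraction $\binom mjA^{-j}\le\sigma$ of the keys. The average of this distance over $\theta$ is therefore at most $9\sigma$.

**Step 5: all users.** Draw $\theta$ uniformly, then draw the users' indices $z$ independently and uniformly. Fix the learner's random seed. By successive maximal couplings, the distance between the real and null laws of the whole interaction is at most the sum of the per-user distances, averaged over the null history. That history does not depend on $\theta$. By Step 4, the total distance, averaged over $\theta$, is at most $9T\sigma\le\Delta/4$.

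Under the null law, a deployed episode gives the correct answer with probability at most $1/A+m/|X|\le3/8$. Its expected cost is thus at least $1-p_0(E)-3\Delta/8$. Under the real law, it is at least $1-p_0(E)-5\Delta/8$ on average over $\theta$.

Average over the seed and compare with (10). The mean regret is at least $\Delta/4$, so some key and some fixed stream attain this value. ∎

**Proof of Theorem 4.** Write $p_0=\sum_{i\ge1}c_ip_i$, with finitely many distinct $p_i\in\mathcal N\setminus\{p_0\}$ and all $c_i>0$. There are at least two terms. Let $\mathbf p^{\rm off}=p_0$, and let $\mathbf p^{\rm on}=p_i$ with probability $c_i$. This is a mask with $k=1$, and with $\rho$, $c$ and $\Delta$ depending only on $\mathcal N$. Apply Lemma 11 and use $j\ge\ln A$. ∎

**Proof of Theorem 5.** We construct a mask with $k=j$. Rare outcomes with large likelihood ratios will make an uninformative probe imitate the first $j$ moments of an informative one.

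*Matching moments.* Let $L=8A\ge32$, $t_i=Li^2$ for $1\le i\le j$, and $\rho=1+Lj^2$. On the nodes $U=\{-1,0,1,t_1,\dots,t_j\}$, define
$$\omega(u)=\frac{\prod_{i}(-t_i)}{\prod_{u'\in U\setminus\{u\}}(u-u')}.$$
These are scaled divided-difference weights, so $\sum_u\omega(u)f(u)=0$ for every polynomial $f$ of degree at most $j+1$. Since $\sum_i1/t_i\le2/L$,
$$\omega(0)=-1,\qquad\omega(\pm1)=\frac12\prod_i\frac{t_i}{t_i\mp1}\ge\frac{15}{32}.$$
At the large nodes,
$$|\omega(t_i)|=\frac1{t_i^2-1}\prod_{l\ne i}\frac{l^2}{|i^2-l^2|}=\frac1{t_i^2-1}\cdot\frac{2(j!)^2}{(j-i)!(j+i)!}\le\frac3{t_i^2}.$$

Let $\nu_0$ put mass $\frac12\max\{-\omega(t_i),0\}$ on each $t_i$ and its remaining mass on $0$. Then $\nu_0(0)\ge1/2$, so $\nu_1=\nu_0+\omega/2$ is also a probability law. The two laws have the same first $j$ moments. Their common mean is at most $3/L\le1/(2A)$, and $\nu_1(\pm1)\ge15/64$.

*The laws.* Let $w=\rho^6$ and $Y=[w]\cup\{\perp\}$. For $\xi\in U^w$ with average $\bar\xi$, set
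$$p_\xi(y)=\frac{1+\xi_y}{2w}\ \ (y\in[w]),\qquad p_\xi(\perp)=\frac{1-\bar\xi}2.$$
On the event $\mathcal G=\{\bar\xi\le1/A\}$, this is a probability law. If the coordinates of $\xi$ are independent draws from $\nu_0$, or from $\nu_1$, Hoeffding's inequality gives
$$\Pr(\mathcal G^c)\le\exp\big(-w/(2A^2\rho^2)\big)\le e^{-\rho^2}.$$
Define $\mathbf p^{\rm off}$ and $\mathbf p^{\rm on}$ as $p_\xi$ under $\nu_0^{\otimes w}$ and $\nu_1^{\otimes w}$, each conditioned on $\mathcal G$. Let $p_0$ correspond to $\xi=0$, and let $p_1=\delta_\perp$. Then $\Delta=1/2$.

*Condition (M1).* For $l\le j$, the product $\prod_{i\le l}p_\xi(y_i)$ is a polynomial in $\xi$ of degree at most $j$, bounded in absolute value by $\rho^j$. Its two unconditional means agree. Its two conditional means therefore differ by at most $4\rho^je^{-\rho^2}$. For $\mathbf p^{\rm off}$, the product is always at least $(2w)^{-j}$. The relative difference is at most $4(2\rho^7)^je^{-\rho^2}$, which is at most $2^{-j}/(Aj)$ because $\rho>8Aj^2$.

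*Condition (M2).* Under $\nu_0$ all coordinates are nonnegative, so $\mathrm{TV}(\mathbf p^{\rm off},p_0)=\bar\xi/2\le1/A$. All ratios to $p_0$ are at most $\rho$.

*Condition (M3).* For two independent copies $\xi,\xi'$, each coordinate with $\{\xi_y,\xi_y'\}=\{-1,1\}$ contributes $1/w$ to the squared Hellinger distance. The expected distance is thus at least $2(15/64)^2-2e^{-\rho^2}\ge1/10$.

Lemma 11 with $k=j$, $c=1/10$ and $\rho=1+8Aj^2$ gives the theorem. ∎

**Proof of Theorem 6.** If (i) holds, apply Proposition 3(b) with $\alpha=\epsilon^2/(800(K+1)H^3)$. Then $\kappa$ and $B$ are polynomial in $K$, $H$ and $1/\epsilon$, and Corollary 2 gives (ii).

Conversely, suppose that $\mathcal N$ is ambiguous and (ii) holds. Apply Theorem 4 with $j=(\log_2A)^2$, and take $\epsilon=\min(c_0,1)/2$. In these problems $m_0$ is polylogarithmic in $A$, and $T_0$ is polynomial in $A$. For large $A$, we have $m_0\le Aj/6$ and $\lceil T_0\rceil\le c_02^j$. Theorem 4 then forces regret at least $c_0>\epsilon$ at $T=\lfloor c_02^j\rfloor$, a contradiction. ∎

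## Appendix B. Algorithm

**Algorithm 1: Online Meta Model-based RL with Learned Exploration**

**Input:** $\Theta$, $\mathcal F$, a detector $\Psi$, and $T,m,\gamma,\eta$.

1. Initialize $u_1$ uniformly on $\Theta$, $\lambda$ uniformly on $\Theta\cup\{0\}$, and the model weights at their prior.
2. For $t=1,\dots,T$:
   1. Draw $\theta\sim u_t$. Run its $K$ probes with user $t$ and deploy its policy.
   2. For $n=(t-1)m+1,\dots,tm$:
      1. Form the model $Q_n$ and draw the proposals $\pi^i$ by simulation.
      2. Draw $I\sim\lambda$ and run $\pi^I$ with user $t$.
      3. Compute $\widehat g$ by (3) and set $\lambda_i\propto\lambda_i\exp(\eta\widehat g_i)$.
      4. Update the model weights by (2).
   3. Set $u_{t+1}(\theta)\propto u_t(\theta)\exp\big(-\sqrt{8\ln N/T}\,\widetilde J_t(\theta)\big)$, with $\widetilde J_t$ from (4).
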